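# The posterior mean determines the moderate deviations of a Bayes posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Bayesian inference, under an arbitrary prior, about the law of i.i.d. observations in a standard Borel space. Fix an algebra of bounded test functions, samples whose empirical measures converge on it, and a moderate scale $b_n/n$. We prove that the posterior obeys the moderate deviation principle of the empirical measure, along these samples and all their enlargements by $O(b_n)$ observations, if and only if along the same enlargements the posterior mean is within $o(b_n/n)$ of the empirical measure on each test function. Under a summability condition on the bias of the posterior mean we obtain a non-asymptotic result. For a bounded function with non-degenerate empirical variance, the posterior distribution function of its mean equals that of the Bayesian bootstrap, up to an explicit shift and an exponentially small error. For the density prior built from Brownian motion, and for $C^2$ functions, the shift is $O(n^{-1}\log n)$, with no regularity assumption on the true distribution.

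*Key words:* moderate deviation principle, Bayes posteriors, predictive distributions, Bayesian bootstrap, credible bounds

## 1 Introduction

A nonparametric posterior need not follow the data. Freedman [15] and Diaconis and Freedman [8] constructed priors which charge every weak neighbourhood of the true distribution and are nevertheless inconsistent. Much later work has looked for properties of a prior that exclude such behaviour. At the scale $n^{-1/2}$ the goal is a Bernstein–von Mises theorem. Castillo and Nickl [5] and Castillo and Rousseau [6] give general sufficient conditions, which combine a contraction rate with approximate invariance of the prior under small shifts. In density estimation they require a true density bounded away from zero and infinity. Rosa [24] has recently approached the problem by Stein's method.

Less is known about the tails. Ganesh and O'Connell [16, 17] proved large deviation principles for finite sample spaces and for Dirichlet priors, and Feng [11] obtained an unconditional version. Eichelsbacher and Ganesh [10] found that at moderate scales the posterior has the same deviations as the empirical measure. Belomestny *et al.* [2] give sharp non-asymptotic bounds for Dirichlet posteriors. Vlassis and Thomas [26] and Ming *et al.* [22] study the frequentist behaviour of Dirichlet weighted averages. On infinite sample spaces, these results rest on the Dirichlet law or on a reduction to finite partitions.

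In this paper we give a necessary and sufficient condition, for an arbitrary prior, for the moderate deviation principle of [10] to hold in a form that is stable under small additions to the sample. The condition involves only the posterior mean. We then show that a summable bound on the bias of the posterior mean controls the tail probabilities themselves, and not just their logarithms.

Let $(S,\mathcal S)$ be a standard Borel space. We write $M_1(S)$ and $M(S)$ for the probability measures and the finite signed measures on it, and $\langle f,\nu\rangle=\int f\,d\nu$. Random elements $\eta_n$ of a topological space satisfy the *large deviation principle* (LDP) with speed $\lambda_n\to0$ and rate function $I$ if, for all measurable $B$,

$$-\inf_{B^\circ}I\le\liminf_n\lambda_n\log\mathbb P(\eta_n\in B)\le\limsup_n\lambda_n\log\mathbb P(\eta_n\in B)\le-\inf_{\bar B}I .$$

Throughout, $(b_n)$ is a positive sequence with

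$$\frac{b_n}{n}\to0,\qquad \frac{b_n^2}{n}\to\infty. \tag{1}$$

If $L_n$ is the empirical measure of $n$ independent observations with law $\mu$, then $(n/b_n)(L_n-\mu)$ satisfies the LDP with speed $n/b_n^2$ and rate function

$$I_\mu(\eta)=\begin{cases}\frac12\int\big(\frac{d\eta}{d\mu}\big)^2d\mu,&\text{if }\eta\ll\mu\text{ and }\eta(S)=0,\\ +\infty,&\text{otherwise;}\end{cases} \tag{2}$$

see de Acosta [1]. This is the *moderate deviation principle* (MDP). It is shown in [10] that the posterior obeys the same principle when $S$ is finite and the prior density is bounded above and below near $\mu$. For general $S$ the authors also assume that the posterior on a finite partition depends on the data only through the cell counts. They point out that some assumption is unavoidable, since the MDP implies consistency.

Theorem 1 is a converse to this remark. Consider a convergent sequence of samples together with all its enlargements by $O(b_n)$ points. Along this family, consistency at the rate $o(b_n/n)$ about the empirical measure already implies the MDP with rate function (2). So does the corresponding statement for the posterior mean alone, and the three properties are equivalent. One consequence is that no prior on densities has these properties for all bounded continuous test functions.

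Theorem 2 is quantitative. Let $f$ be bounded, with non-degenerate empirical variance. Let $d_N$ bound the difference between the posterior mean and the empirical measure, on smooth functions of $f$, for samples of size $N$. If $D=\sum_{N\ge n}d_N/N$ is small, the posterior distribution function of $\langle f,\nu\rangle$ is that of Rubin's Bayesian bootstrap [25], up to a shift $8D$ and an error $Ce^{-cn}$. This yields upper bounds on the frequentist error of credible bounds, down to exponentially small levels. Section 4 verifies the hypotheses for Dirichlet priors, Pólya trees and the Brownian density prior.

It is classical that an exactly linear posterior mean characterizes conjugate priors; see Diaconis and Ylvisaker [9], Zabell [27] and Lo [21]. Our theorems can be read as stable versions of this fact. Limit theorems for posteriors have also been derived from predictive rules by Berti *et al.* [3] and Fortini and Petrone [14], and the idea of generating a posterior from future observations is developed by Fong *et al.* [13]. Our first proof uses an analogue of Robbins' formula [23], which writes a Bayes estimate as a ratio of moments. The second runs Lindeberg's replacement method along the urn of Blackwell and MacQueen [4].

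## 2 The general case

A *sample* is a finite sequence $y=(y_1,\dots,y_N)$ in $S$. We write $L_y$ for its empirical measure and $yz$ for the concatenation of two samples. Given a prior on $M_1(S)$, let $\pi_y$ be the posterior and $m_y=\int\nu\,\pi_y(d\nu)$ the posterior mean. We use a measurable version which is defined for every sample and can be updated one observation at a time:

$$\pi_y(d\nu)\,\nu(dz)=m_y(dz)\,\pi_{yz}(d\nu),\qquad z\in S. \tag{3}$$

Every prior has such a version, by successive disintegration. The versions given by Bayes' formula or by conjugate updating are of this kind. We assume nothing else about the prior.

Let $\mathcal A$ be an algebra of bounded measurable functions which contains the constants and generates $\mathcal S$. By the monotone class theorem, $\mathcal A$ separates signed measures and is dense in $L^2(\mu)$ for every $\mu\in M_1(S)$. We give $M(S)$ the topology and the $\sigma$-algebra generated by the maps $\eta\mapsto\langle f,\eta\rangle$, $f\in\mathcal A$.

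**Definition:** Let $x^n\in S^n$, $n\ge1$, be samples. An *enlargement* of $(x^n)$ is a sequence $y^n=x^nz^n$, where $z^n$ consists of $O(b_n)$ arbitrary points of $S$, possibly none.

**Theorem 1** *Let $(b_n)$ satisfy (1), let $\mu\in M_1(S)$, and suppose that $\langle f,L_{x^n}\rangle\to\langle f,\mu\rangle$ for all $f\in\mathcal A$. For an enlargement $(y^n)$, let $\nu_n$ have law $\pi_{y^n}$ and put $\eta_n=(n/b_n)(\nu_n-L_{y^n})$. The following are equivalent.*

(a) *For every enlargement, $(\eta_n)$ satisfies the LDP on $M(S)$ with speed $n/b_n^2$ and good rate function $I_\mu$.*

(b) *For every enlargement and every $f\in\mathcal A$, $\langle f,\eta_n\rangle\to0$ in probability.*

(c) *For every enlargement and every $f\in\mathcal A$, $\langle f,m_{y^n}-L_{y^n}\rangle=o(b_n/n)$.*

If $\langle f,L_{x^n}-\mu\rangle=o(b_n/n)$ for all $f\in\mathcal A$, the proof shows that the MDP along $(x^n)$ may be centred at $\mu$, as in [10]. The enlargements cannot be omitted. Along such samples the prior $\delta_\mu$ satisfies (b) and (c), but it has no fluctuations at all.

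**Proof:** Write $a_n=b_n/n$. Appending $O(b_n)$ points to an enlargement gives another enlargement. By choosing nearly worst points for each $n$, we see that (b) and (c) each hold uniformly over the samples $y^nz$ with $z\in S^k$ and $k\le Kb_n$, for any fixed $K$, $f$ and $(y^n)$. Fix an enlargement, write $y=y^n$, and let $N$ be its size.

For $g\in\mathcal A$ with $g\ge1/2$, define

$$Z_k=\int\langle g,\nu\rangle^k\,\pi_y(d\nu),\qquad \pi^{(k)}(d\nu)=Z_k^{-1}\langle g,\nu\rangle^k\,\pi_y(d\nu).$$

Consider the probability measure

$$Q_k(d\nu,dz)=Z_k^{-1}\,\pi_y(d\nu)\prod_{j=1}^k g(z_j)\,\nu(dz_j)$$

on $M_1(S)\times S^k$. Under $Q_k$, the measure $\nu$ has law $\pi^{(k)}$, and given $\nu$ the $z_j$ are independent with law $g\nu/\langle g,\nu\rangle$. On the other hand, the weight $\prod_j g(z_j)$ does not involve $\nu$. Iterating (3), we find that given $z$ the law of $\nu$ is $\pi_{yz}$. Thus

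$$\pi^{(k)}=\int\pi_{yz}\,Q_k(dz). \tag{4}$$

We integrate $\langle h,\nu\rangle$ against (4) and compute the mean of $\langle h,L_{yz}\rangle$ from the first description of $Q_k$. For $h\in\mathcal A$ this gives

$$\int\langle h,\nu\rangle\,d\pi^{(k)}=\langle h,L_y\rangle+\frac{k}{N+k}\left(\int\frac{\langle gh,\nu\rangle}{\langle g,\nu\rangle}\,d\pi^{(k)}-\langle h,L_y\rangle\right)+\int\langle h,m_{yz}-L_{yz}\rangle\,Q_k(dz). \tag{5}$$

*(c) implies (a).* For $f\in\mathcal A$, put $w=\langle f,\nu-L_y\rangle$ and

$$\Lambda_n(f)=\frac{n}{b_n^2}\log\int e^{b_nw}\,\pi_y(d\nu).$$

We show that $\Lambda_n(f)\to\sigma^2/2$, where $\sigma^2=\mathrm{Var}_\mu f$. We may assume that $\langle f,\mu\rangle=0$. Take $g=1+\epsilon f$, with $\epsilon>0$ and $\epsilon\|f\|_\infty\le1/2$. The following limits are uniform in $k\le b_n/\epsilon+1$.

By (c), the last term in (5) is $o(a_n)$. The middle term is $O(a_n)$. Hence $\int\langle h,\nu\rangle\,d\pi^{(k)}\to\langle h,\mu\rangle$ for every $h\in\mathcal A$. In particular

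$$R_k:=\frac{Z_{k+1}}{Z_k}=\int\langle g,\nu\rangle\,d\pi^{(k)}\to1,\qquad \int\langle g,\nu\rangle^2\,d\pi^{(k)}=R_kR_{k+1}\to1 .$$

So $\langle g,\nu\rangle\to1$ in $L^2(\pi^{(k)})$. As $g\ge1/2$, it follows that

$$\int\frac{\langle g^2,\nu\rangle}{\langle g,\nu\rangle}\,d\pi^{(k)}\to\langle g^2,\mu\rangle=1+\epsilon^2\sigma^2 .$$

Substituting this in (5) with $h=g$, and using $\langle g,L_y\rangle\to1$ and $N/n\to1$, we get

$$R_k=\langle g,L_y\rangle\Big(1+\epsilon^2\sigma^2\frac kn+o(a_n)\Big).$$

Multiply these identities over $0\le k<k_n:=\lfloor b_n/\epsilon\rfloor$. With $\epsilon_n=\epsilon/\langle g,L_y\rangle\to\epsilon$, the result is

$$\int(1+\epsilon_nw)^{k_n}\,\pi_y(d\nu)=\frac{Z_{k_n}}{\langle g,L_y\rangle^{k_n}}=\exp\Big\{\frac{b_n^2}{n}\Big(\frac{\sigma^2}{2}+o(1)\Big)\Big\}. \tag{6}$$

Let $0<\delta<1$. Since $|w|\le2\|f\|_\infty$, we can choose $\epsilon$ so small that, for large $n$,

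$$e^{(1-\delta)b_nw}\le(1+\epsilon_nw)^{k_n}\le e^{(1+\delta)b_nw}\qquad\text{whenever }w\ge0 .$$

When $w<0$, all three expressions lie in $[0,1]$. Therefore (6) gives $\limsup\Lambda_n((1-\delta)f)\le\sigma^2/2$. If $\sigma>0$, it also gives $\liminf\Lambda_n((1+\delta)f)\ge\sigma^2/2$. If $\sigma=0$, then $\liminf\Lambda_n(f)\ge0$ by Jensen's inequality and (c). Applying these bounds to $f/(1\mp\delta)$ and letting $\delta\to0$ proves that $\Lambda_n(f)\to\sigma^2/2$.

The limit is finite and differentiable on every finite-dimensional subspace of $\mathcal A$. By the projective form of the Gärtner–Ellis theorem [7, Corollary 4.6.11], $(\eta_n)$ satisfies the LDP in the algebraic dual of $\mathcal A$, with good rate function

$$\Lambda^*(\eta)=\sup_{f\in\mathcal A}\big\{\eta(f)-\tfrac12\mathrm{Var}_\mu f\big\}.$$

If $\Lambda^*(\eta)<\infty$, then $\eta(1)=0$ and $\eta$ is continuous for the norm of $L^2(\mu)$. So $\eta(f)=\int fh\,d\mu$ for some $h\in L^2(\mu)$ with mean zero. For such $\eta$, the density of $\mathcal A$ gives $\Lambda^*(\eta)=\frac12\int h^2d\mu$. Thus $\Lambda^*$ is infinite outside $M(S)$ and equals $I_\mu$ on it, and the LDP holds on $M(S)$.

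*(a) implies (b).* The set $\{|\langle f,\eta\rangle|\ge\epsilon\}$ is closed, and on it $I_\mu\ge\epsilon^2/(2\mathrm{Var}_\mu f)>0$.

*(b) implies (c).* We may assume that $0\le f\le1$. Take $g=1+f$ and $k=\lceil b_n\rceil$, and keep the notation $w$. For large $n$ and all $z\in S^k$ we have $|\langle f,L_{yz}-L_y\rangle|\le2a_n$, and so $\pi_{yz}(w\le3a_n)\ge1/2$ by (b). By (4), $\pi^{(k)}(w\le3a_n)\ge1/2$. Hence $Z_k\le2(\langle g,L_y\rangle+3a_n)^k$. For $6a_n\le s\le1$, Markov's inequality now yields

$$\pi_y(w\ge s)\le2\left(\frac{\langle g,L_y\rangle+3a_n}{\langle g,L_y\rangle+s}\right)^k\le2e^{-b_ns/6}.$$

Consequently

$$\int w_+\,d\pi_y\le\int_0^{6a_n}\pi_y(w>s)\,ds+\frac{12}{b_n}.$$

The first term is $o(a_n)$ by (b) and bounded convergence, and the second is $o(a_n)$ by (1). The same argument for $1-f$ bounds the negative part of $w$. The theorem is proved.

For large algebras the criterion becomes a statement about total variation.

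**Corollary 1** *Assume the hypotheses of Theorem 1.*

(i) *Let $\mathcal A$ consist of the simple functions, so that $M(S)$ carries the $\tau$-topology. Then (a) holds if and only if $\|m_{y^n}-L_{y^n}\|_{TV}=o(b_n/n)$ for every enlargement.*

(ii) *Let $S$ be Polish and $\mathcal A=C_b(S)$. Then (a) implies that $\|m_{y^n}-L_{y^n}\|_{TV}=O(b_n/n)$. In particular, (a) fails if the posteriors are concentrated on non-atomic distributions.*

**Proof:** Put $\zeta_n=(n/b_n)(m_{y^n}-L_{y^n})$. In (i), condition (c) says that $\zeta_n(B)\to0$ for all $B\in\mathcal S$. Let $S_0$ be the countable set of all points occurring in the samples $y^n$. By Schur's lemma, setwise convergence to zero on $S_0$ implies convergence in norm on $S_0$. Outside $S_0$ the measure $\zeta_n$ is non-negative, so its norm there is $\zeta_n(S\setminus S_0)\to0$. The converse is clear. In (ii), condition (c) and the Banach–Steinhaus theorem show that $\|\zeta_n\|_{TV}$ is bounded. A non-atomic $m_{y^n}$ is singular to $L_{y^n}$, which makes this impossible. The corollary is proved.

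In (i), the convergence of $L_{x^n}$ forces $\mu$ to be discrete. On a countable space, which is the setting of [15], it holds almost surely for i.i.d. samples from any $\mu$.

## 3 The summable case

Fix a measurable $f:S\to[0,1]$. Let $E_0,E_1,\dots$ be independent standard exponential variables. For a sample $y$ of size $N$, the distribution function of $\langle f,\nu\rangle$ under the Bayesian bootstrap is

$$F_y(u)=\mathbb P\Big(\sum_{i=1}^NE_i\,(f(y_i)-u)\le0\Big).$$

**Definition:** Let $\mathcal C$ be the set of $\phi\in C^2[0,1]$ with $|\phi'|\le1$ and $|\phi''|\le1$. The *bias* of the posterior mean at the sample $y$ is

$$d(y)=\sup_{\phi\in\mathcal C}\big|\langle\phi\circ f,\,m_y-L_y\rangle\big|\le1 .$$

In this section, $c$ and $C$ are positive constants which depend only on the number $\delta>0$ below and may change from line to line.

**Theorem 2** *Let $x\in S^n$ satisfy $\mathrm{Var}_{L_x}f\ge6\delta$. For $N\ge n$, let $\mathcal Y_N$ be the set of samples $y\in S^N$ which begin with $x$ and satisfy $|\langle f^j,L_y-L_x\rangle|\le\delta$ for $j=1,2$. Put*

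$$d_N=\sup_{y\in\mathcal Y_N}d(y),\qquad D=\sum_{N\ge n}\frac{d_N}{N},$$

*with $\sup\emptyset=0$. If $D\le\delta/4$, then for all real $u$,*

$$F_x(u-8D)-Ce^{-cn}\le\pi_x\big(\langle f,\nu\rangle\le u\big)\le F_x(u+8D)+Ce^{-cn}. \tag{7}$$

Conversely, integration over $u$ shows that a bound of the form (7), with shift $s$ and error $\epsilon$, forces $|\langle f,m_x-L_x\rangle|\le s+\epsilon$. In Section 4 we meet priors for which this shows that the order of the shift is exact. Since $F_x$ concerns a sum of independent variables, classical limit theorems apply to it. For example, $D=o(n^{-1/2})$ gives the Bernstein–von Mises theorem for $\langle f,\nu\rangle$.

For the frequentist consequences we need the following result of Vlassis and Thomas [26], which confirmed a conjecture of Gaffke. It is used only in Corollary 2.

**Theorem 3** *Let $\xi_1,\dots,\xi_n$ be independent non-negative random variables with means at most $1$. Let $(W_0,\dots,W_n)$ be independent of them and uniform on the simplex. Then $G=\mathbb P(\sum_{i=1}^nW_i\xi_i\le1\mid\xi_1,\dots,\xi_n)$ satisfies $\mathbb P(G\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

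**Corollary 2** *Let $X$ consist of $n$ independent observations with law $\mu$, where $\mathrm{Var}_\mu f\ge9\delta$, and put $\theta=\langle f,\mu\rangle$. Let*

$$D_n=\sum_{N\ge n}\frac1N\sup_{y\in S^N}d(y),\qquad s_n=8D_n+\frac8n,$$

*and suppose that $D_n\le\delta/4$.*

(i) *For every $\alpha\in(0,1)$,*
$$\mathbb P\big\{\pi_X(\langle f,\nu\rangle\le\theta+s_n)\le\alpha\big\}\le\alpha+Ce^{-cn}.$$

(ii) *If $\alpha_n\in(0,1)$ and $ns_n^2\log(n/\alpha_n)\to0$, then*
$$\mathbb P\big\{\pi_X(\langle f,\nu\rangle\le\theta)\le\alpha_n\big\}\le(1+o(1))\,\alpha_n .$$

By (i), a lower credible bound reduced by $s_n$ is a confidence bound with the nominal error, up to $Ce^{-cn}$. By (ii), no reduction is needed in the stated range. Upper bounds are covered by passing to $1-f$. We do not claim a matching lower bound for the error probability.

The proofs use two lemmas, which are given at the end of the section.

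**Proof of Theorem 2:** Draw $\nu$ from $\pi_x$, and then draw $X_{n+1},X_{n+2},\dots$ independently from $\nu$. Let $Y_N=(x,X_{n+1},\dots,X_N)$. By (3), the conditional law of $X_{N+1}$ given $Y_N$ is $m_{Y_N}$. By the law of large numbers, $\langle f,L_{Y_N}\rangle\to\langle f,\nu\rangle$ almost surely. Let $\tau$ be the first $N$ with $Y_N\notin\mathcal Y_N$.

For $j=1,2$ we have

$$\langle f^j,L_{Y_{N+1}}-L_{Y_N}\rangle=\frac{f^j(X_{N+1})-\langle f^j,m_{Y_N}\rangle}{N+1}+\frac{\langle f^j,m_{Y_N}-L_{Y_N}\rangle}{N+1}.$$

The functions $w\mapsto w$ and $w\mapsto w^2/2$ belong to $\mathcal C$. So the absolute values of the second terms, summed over $N<\tau$, total at most $2D\le\delta/2$. The first terms are martingale differences, each confined to an interval of length $1/(N+1)$. The maximal Azuma–Hoeffding inequality gives

$$\mathbb P(\tau<\infty)\le4e^{-\delta^2n/2}. \tag{8}$$

Put $u_N=u+8\sum_{M\ge N}d_M/M$. On $\{\tau>N\}$ the variance of $f$ under $L_{Y_N}$ is at least $3\delta$. We can therefore apply Lemma 2 to the image of $m_{Y_N}$ under $f$, and obtain

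$$\mathbb E\big[F_{Y_{N+1}}(u_{N+1})\mid Y_N\big]\le F_{Y_N}(u_N)+Ce^{-cN}\qquad\text{on }\{\tau>N\}.$$

By induction, for all $N\ge n$,

$$\mathbb E\big[F_{Y_N}(u_N);\,\tau>N\big]\le F_x(u+8D)+Ce^{-cn}.$$

The distribution $F_{Y_N}$ has mean $\langle f,L_{Y_N}\rangle$ and variance at most $1/N$. Hence $F_{Y_N}(u_N)\to1$ almost surely on $\{\langle f,\nu\rangle<u\}$. Fatou's lemma and (8) give

$$\pi_x(\langle f,\nu\rangle<u)\le F_x(u+8D)+Ce^{-cn}.$$

The right side is continuous in $u$, so the upper bound in (7) follows.

For the lower bound, repeat the argument with $1-F_{Y_N}$ and $u_N=u-8\sum_{M\ge N}d_M/M$, using the other half of Lemma 2. This bounds $\pi_x(\langle f,\nu\rangle>u)$ by $1-F_x(u-8D)+Ce^{-cn}$. The theorem is proved.

**Proof of Corollary 2:** By Hoeffding's inequality, $\mathrm{Var}_{L_X}f\ge6\delta$ outside an event of probability at most $4e^{-2\delta^2n}$. We work outside this event. Take $\xi_i=f(X_i)/\theta$ in Theorem 3. Then

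$$G=\mathbb P\Big(\sum_{i=1}^nE_i(f(X_i)-\theta)-E_0\theta\le0\ \Big|\ X\Big).$$

Lemma 2, with $u=\theta$, $m=\delta_0$ and $d=1$, gives

$$G\le F_X(\theta+8/n)+Ce^{-cn}. \tag{9}$$

By (7), the right side is at most $\pi_X(\langle f,\nu\rangle\le\theta+s_n)+Ce^{-cn}$. Now (i) follows from Theorem 3.

For (ii), note that the hypothesis implies $\log(n/\alpha_n)=o(n)$, so $e^{-cn}=o(\alpha_n)$. Put $u=\theta-8D_n$, which lies in $[0,1]$ because $\theta\ge\mathrm{Var}_\mu f$. Conditionally on $X$, let $V=\sum_{i=1}^nE_i(f(X_i)-u)$ and $T=\sum_{i=1}^nE_i$. With $r=2ns_n=o(n)$,

$$F_X(\theta+8/n)=\mathbb P(V\le s_nT)\le\mathbb P(V\le r)+Ce^{-cn}.$$

Apply Lemma 1 with $\kappa^2=24\log(n/\alpha_n)/(\delta n)$. Then $\kappa\to0$, $\kappa r\to0$, and the number $\epsilon$ in that lemma is at most $C\alpha_n/n^3$. Since $V\ge-T$, we have $\mathbb P(V\le r-2n)\le Ce^{-cn}$. By (10) below,

$$\mathbb P(r-2n<V\le r)\le\int_{-2n}^0\tilde q(s+r)\,ds\le e^{\kappa r}\big(\mathbb P(V\le0)+2n\epsilon/\kappa\big).$$

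Here $n\epsilon/\kappa=o(\alpha_n)$, and $\mathbb P(V\le0)=F_X(\theta-8D_n)$. Combining this with (9) and (7), we obtain, uniformly in $X$,

$$G\le(1+o(1))\,\pi_X(\langle f,\nu\rangle\le\theta)+o(\alpha_n).$$

Theorem 3 completes the proof.

**Lemma 1** *Let $c_1,\dots,c_N\in[-1,1]$ satisfy $\sum c_i^2\ge\delta N\ge8$. Then $V=\sum c_iE_i$ has a continuously differentiable density $q$. For $0<\kappa\le1/4$ there is $\epsilon=Ce^{-\delta\kappa^2N/8}$ such that $\tilde q=q+\epsilon/\kappa$ satisfies*

$$|q'|\le\kappa\tilde q,\qquad e^{-\kappa|r|}\,\tilde q(s)\le\tilde q(s+r)\le e^{\kappa|r|}\,\tilde q(s)\quad\text{for all }r,s. \tag{10}$$

**Proof:** For $|\lambda|\le1/4$ let $K(\lambda)=\log\mathbb Ee^{\lambda V}$. The tilted density $q_\lambda(s)=e^{\lambda s-K(\lambda)}q(s)$ is that of $\sum E_ic_i/(1-\lambda c_i)$. It is log-concave, being a convolution of log-concave densities. Its mean is $K'(\lambda)$, and its variance satisfies $\delta N/2\le K''(\lambda)\le2N$.

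Since $1+at^2\ge(1+t^2)^a$ for $0\le a\le1$, the characteristic function of $q_\lambda$ has modulus at most

$$\prod_i(1+c_i^2t^2/2)^{-1/2}\le(1+t^2)^{-\delta N/4}\le(1+t^2)^{-2}.$$

By Fourier inversion, $q_\lambda$ is continuously differentiable, with $q_\lambda\le1$ and $|q_\lambda'|\le1$.

Suppose that $q'(s)<-\kappa q(s)$. Then $q_\kappa'(s)<0$, so $s$ lies to the right of a mode of $q_\kappa$. A mode of a unimodal law is within $\sqrt3$ standard deviations of the mean [18]. Hence $s\ge K'(\kappa)-3\sqrt N$. Moreover,

$$K(\kappa)-\kappa K'(\kappa)=-\int_0^\kappa\lambda K''(\lambda)\,d\lambda\le-\delta\kappa^2N/4 .$$

Therefore

$$|q'(s)|=e^{K(\kappa)-\kappa s}\,|q_\kappa'(s)-\kappa q_\kappa(s)|\le2e^{-\delta\kappa^2N/4+3\kappa\sqrt N}\le Ce^{-\delta\kappa^2N/8}.$$

The case $q'(s)>\kappa q(s)$ is symmetric. So $|q'|\le\kappa q+\epsilon=\kappa\tilde q$ everywhere. This says that $\log\tilde q$ is $\kappa$-Lipschitz, and the lemma is proved.

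**Lemma 2** *Let $y\in S^N$ satisfy $\mathrm{Var}_{L_y}f\ge\delta$, and let $u\in\mathbb R$. For $w\in[0,1]$ define*

$$\psi(w)=\mathbb P\Big(\sum_{i=1}^NE_i(f(y_i)-u)+E_0(w-u)\le0\Big),$$

*so that $F_{yz}(u)=\psi(f(z))$ for $z\in S$. Let $m$ be a probability measure on $[0,1]$ such that $|\int\phi\,dm-\langle\phi\circ f,L_y\rangle|\le d\le1$ for all $\phi\in\mathcal C$. Then*

$$F_y(u-8d/N)-Ce^{-cN}\le\int\psi\,dm\le F_y(u+8d/N)+Ce^{-cN}.$$

**Proof:** The claim is trivial if $u\notin[0,1]$, or, by the choice of $C$, if $\delta N<8$. Otherwise put $c_i=f(y_i)-u$, $V=\sum c_iE_i$ and $T=\sum_{i=1}^NE_i$. Then $\sum c_i^2\ge\delta N$, and we apply Lemma 1 with $\kappa=1/4$.

The sum $E_i+E_0$ has the size-biased law of $E_i$, so $\psi(f(y_i))=\mathbb E[E_i;V\le0]$. Since $T$ is independent of $V/T$, averaging over $i$ gives the urn identity

$$\langle\psi\circ f,L_y\rangle=\frac1N\,\mathbb E[T;V\le0]=\mathbb P(V\le0).$$

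Next, by (10) and $|u-w|\le1$,

$$|\psi'(w)|=\mathbb E\big[E_0\,q(E_0(u-w))\big]\le\tilde q(0)\,\mathbb E\big[E_0e^{E_0/4}\big]=\tfrac{16}{9}\,\tilde q(0),$$

$$|\psi''(w)|\le\mathbb E\big[E_0^2\,|q'(E_0(u-w))|\big]\le\tfrac14\tilde q(0)\,\mathbb E\big[E_0^2e^{E_0/4}\big]=\tfrac{32}{27}\,\tilde q(0).$$

Thus $\psi/(2\tilde q(0))\in\mathcal C$, and

$$\Big|\int\psi\,dm-\mathbb P(V\le0)\Big|\le2d\,\tilde q(0).$$

By (10) again, the integral of $\tilde q$ over each of $[0,4d]$ and $[-4d,0]$ is at least $4(1-e^{-d})\tilde q(0)\ge2d\,\tilde q(0)$. As $\tilde q=q+4\epsilon$, we obtain

$$\mathbb P(V\le-4d)-16\epsilon\le\int\psi\,dm\le\mathbb P(V\le4d)+16\epsilon .$$

Finally, $F_y(u\pm8d/N)=\mathbb P(V\le\pm8dT/N)$, and $T\ge N/2$ except with probability $e^{-cN}$. The lemma is proved.

## 4 Three special cases

For a Dirichlet prior whose base measure has mass $M$, we have $d(y)\le M/(N+M)$ for every $f$. The same bound holds for mixtures of Dirichlet priors with masses at most $M$. Then $D_n=O(1/n)$, and Corollary 2(ii) applies whenever $\log(1/\alpha_n)=o(n)$. The other two cases are priors on densities, for which Corollary 1 obliges us to use smaller algebras than $C_b(S)$.

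Consider first a Pólya tree [19] on $[0,1)$. Each dyadic interval of level $l-1$ divides its mass between its two halves by an independent $\mathrm{Beta}(\gamma_l,\gamma_l)$ variable, where $\gamma_l\ge1$.

**Proposition 1** *If $f:[0,1)\to[0,1]$ is Lipschitz, then for every sample $y$ of size $N$,*

$$d(y)\le\mathrm{Lip}(f)\sum_{l\ge1}2^{1-l}\min\Big(1,\frac{2^l\gamma_l}{N}\Big). \tag{11}$$

*This is $O(N^{-1}\log^3N)$ if $\gamma_l=l^2$, and $O(N^{-1/(1+\rho)})$ if $\gamma_l=2^{\rho l}$ with $\rho>0$. Let $\mathcal A$ consist of the Lipschitz functions, and let $\gamma_l=2^{\rho l}$ with $\rho>1$. Then (a) holds for every convergent sequence of samples if and only if $(b_n/n)\,n^{1/(1+\rho)}\to\infty$.*

**Proof:** Let $N_B$ be the number of observations in $B$. A draw from $m_y$ descends the tree. From an interval $B$ of level $l-1$ it enters the half $B'$ with probability $(\gamma_l+N_{B'})/(2\gamma_l+N_B)$.

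We can realize this as follows. Choose an observation uniformly and follow it down the tree. At $B$, abandon it with probability $2\gamma_l/(2\gamma_l+N_B)$; in that case choose a half by a fair coin and continue by the original rule. The probability of abandoning the observation at step $l$ is at most

$$\sum_B\frac{N_B}{N}\,\frac{2\gamma_l}{2\gamma_l+N_B}\le\frac{2^l\gamma_l}{N}.$$

The draw then ends within $2^{1-l}$ of the observation. This proves (11). The two estimates follow by summation, and the sufficiency in the last claim follows from Theorem 1.

For necessity, let $l$ be the least integer with $2^{l(1+\rho)}\ge n$. Let $y^n$ have $k=\lceil n2^{-l}\rceil$ observations at each point $j2^{-l}$, $0\le j<2^l$, and let $x^n$ consist of its first $n$ entries. Since $2^l=O(\sqrt n)$, the sequence $(y^n)$ is an enlargement of $(x^n)$, and $L_{x^n}$ converges to Lebesgue measure.

Both $m_{y^n}$ and $L_{y^n}$ give mass $2^{-l}$ to each interval of level $l$. As $k\le2\gamma_{l+1}$, the measure $m_{y^n}$ puts at least a quarter of this mass on the right half. For $f(z)=z$ we therefore have

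$$\langle f,m_{y^n}-L_{y^n}\rangle\ge2^{-l-3}\ge n^{-1/(1+\rho)}/16 .$$

So (c) requires the stated condition, and the proposition is proved.

The same samples show that the order of the shift in (7) cannot be improved for these priors.

Finally, let $S=[0,1]$ and let $\nu$ have density $e^{W}/\int_0^1e^{W}$, where $W$ is a standard Brownian motion. This is a logistic Gaussian prior in the sense of Lenk [20]. It has no conjugate structure.

**Theorem 4** *For this prior and any $f\in C^2[0,1]$ with values in $[0,1]$, there is a constant $C_f$ such that*

$$d(y)\le C_f\,\frac{\log N}{N}\qquad\text{for all }N\ge2\text{ and }y\in[0,1]^N .$$

*Consequently (a) holds with $\mathcal A=C^2[0,1]$, for every $(b_n)$ satisfying (1), every $\mu\in M_1([0,1])$ and all samples whose empirical measures converge weakly to $\mu$. The shift in Theorem 2 is $O(n^{-1}\log n)$. If $\mathrm{Var}_\mu f>0$, Corollary 2(ii) applies whenever $\log(1/\alpha_n)=o(n/\log^2n)$.*

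**Proof:** Let $\ell=W-\log\int_0^1e^W$ be the log-density. The posterior has density proportional to $\exp(N\langle\ell,L_y\rangle)$ with respect to Wiener measure. Write $\mathbb E_y$ for posterior expectation, and put

$$v(z)=\mathbb E_y\,\ell(z),\qquad p(z)=\mathbb E_y\,e^{\ell(z)},\qquad \Delta(z)=(m_y-L_y)([0,z]).$$

Thus $p$ is the density of $m_y$. Gaussian integration by parts in the direction $s\mapsto\min(s,z)$ gives

$$v(z)-v(0)=\mathbb E_yW(z)=N\int\min(s,z)\,(L_y-m_y)(ds)=N\int_0^z\Delta(s)\,ds. \tag{12}$$

For $h\in C^2[0,1]$ it follows that

$$\langle h,m_y-L_y\rangle=-\int_0^1h'\Delta=-\frac1N\Big(h'(1)v(1)-h'(0)v(0)-\int_0^1h''v\Big).$$

Taking $h=\phi\circ f$, we see that it suffices to prove $\|v\|_\infty\le\log N+2$.

The posterior density with respect to Wiener measure is log-concave. Hence the posterior satisfies the logarithmic Sobolev inequality with the same constant as Wiener measure [12]. By Herbst's argument, $\mathbb E_ye^{U}\le\exp(\mathbb E_yU+\frac12)$ for every functional $U$ which is $1$-Lipschitz for the Cameron–Martin norm. This applies to $U=\ell(z)$, whose derivative in a direction $h$ is $h(z)-\langle h,\nu\rangle$, of modulus at most $\|h'\|_{L^2}$. Together with Jensen's inequality, we get

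$$e^{v}\le p\le2e^{v}. \tag{13}$$

By (12), $v$ is $N$-Lipschitz. Hence $1\ge\int_0^1e^v\ge e^{\max v}/(2N)$, and $\max v\le\log(2N)$. By (13) we also have $\max v\ge-\log2\ge-\log N$.

Suppose that the minimum of $v$, attained at $z_0$, is less than $-\log N$. Let $z_1$ be a nearest point with $v(z_1)=-\log N$. Between $z_0$ and $z_1$ we have $p\le2/N$, by (13). Minimality at $z_0$ gives $\Delta(z_0-)\le0\le\Delta(z_0)$. This includes the endpoints, since $\Delta(0-)=\Delta(1)=0$.

If $z_1>z_0$, then for $z\in(z_0,z_1)$ we have $\Delta(z)\le\Delta(z_0-)+m_y([z_0,z])\le2/N$. If $z_1<z_0$, then for $z\in(z_1,z_0)$ we have $\Delta(z)\ge\Delta(z_0)-m_y((z,z_0])\ge-2/N$. In either case (12) gives $v(z_1)-v(z_0)\le2$. So $\min v\ge-\log N-2$.

This proves the bound on $d(y)$. The remaining statements follow from Theorems 1 and 2 and Corollary 2, because $D_n=O(n^{-1}\log n)$. The theorem is proved.
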